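\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\Real}{\operatorname{Re}}

\title{Minimum effort local gains for unknown wirings:\\
a converse to hierarchical contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which local gains make every network assembled from a finite catalog
of subsystems contracting, whatever its size and however it is rewired in
time. Each network may use its own constant norm. For an irreducible catalog
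of nonlinear subsystems with bounded Jacobians, we prove that this holds at
all rates below~$\eta$ if and only if the isolated subsystems are stable at
these rates and, for one exponent $p\in[1,\infty]$, they all have a weighted
differential $L_p$ gain of at most one. A hierarchical norm with an outer
$\ell_p$ norm then serves all the networks at once. No exponent can be
omitted from the test. For linear subsystems and fixed wirings we obtain an
exact test in which $p$ may depend on the frequency. For scalar subsystems
with linear outputs, the minimum effort solves a convex extension of matrix
balancing. We apply the results to FitzHugh--Nagumo networks.
\end{abstract}

\section{Introduction}
Large networks are often built from many copies of a few kinds of subsystems.
The controller of a subsystem may have to be tuned before anyone knows where
it will be connected, and it should keep working when links are moved or new
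subsystems are added.

Contraction~\cite{LS} is a natural requirement for such networks, as it
implies that initial conditions are forgotten exponentially fast. Ofir, Bullo
and Margaliot~\cite{OBM} posed the problem of achieving it with the smallest
weighted sum of local gains. They bound the Jacobian by a Metzler matrix,
using a hierarchical norm~\cite{Strom,Russo}, and stabilize this matrix by
balancing it~\cite{MLO}. Balancing requires the whole interconnection graph.
Yet the gain that they obtain for a FitzHugh--Nagumo~(FHN) neuron depends on
the graph only through the neuron's own in-degree and out-degree. This raises
a question: what are the cheapest gains that work for \emph{every} wiring,
and in which norms should one look for them?

The main contribution of this paper is an exact answer for finite irreducible
catalogs of subsystems with bounded Jacobians, under arbitrary rewiring.
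Suppose that each network contracts in some constant norm, with no structure
assumed and no relation between the norms of different networks. We show
that, up to an arbitrarily small loss in the rate, all the networks then
contract in a norm of the form
\[
 \Big(\sum_i |x^i|_{\tau(i)}^p\Big)^{1/p},
\]
where the local norm depends only on the type $\tau(i)$ of subsystem~$i$.
This is equivalent to an $L_p$ gain test on each type separately
(Thm.~\ref{thm:main}). The subsystems may be nonlinear, of any dimension, and
of any sign pattern. For linear subsystems we also settle the case of fixed
wirings (Thm.~\ref{thm:fixed}).

Local tests that are \emph{sufficient} for stability go back to dissipativity
theory~\cite{Willems,MH}. They underlie scalable frequency-domain
certificates~\cite{LV,PV} and recent plug-and-play designs~\cite{SKS,SMF}.
Scaled small-gain conditions are known to be \emph{necessary} against
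structured time-varying uncertainty in $\ell_\infty$~\cite{KP}, in
$\ell_2$~\cite{MT,Shamma} and in $\ell_p$~\cite{YD}; see also the lifting
theorem in~\cite{BFT}. In those results the exponent is given in advance, and
the uncertainty ranges over a ball of operators in the corresponding norm.
Here the only uncertainty is which port is connected to which. Such a
connection is non-expansive in every $\ell_p$ norm, so no exponent is singled
out, and the test for any one given $p$ is in fact not necessary
(Example~\ref{ex:split}). To our knowledge, the necessity of the test for
\emph{some} $p$ is new.

The proof combines the separation argument used in~\cite{MT,Shamma} with a
result on catalytic majorization from quantum information theory, due to
Aubrun and Nechita~\cite{AN} and based on a method of Kuperberg~\cite{Kup}.
The two new steps are to merge violations of the test at different exponents
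into a single violation, and to turn that violation into a finite network
that contracts in no norm. The emergence of $\ell_p$ from permutation
symmetry is in the spirit of~\cite{Krivine,AN2}.

Our notation is as follows. For a square matrix, $\alpha$ is the spectral
abscissa, $\rho$ is the spectral radius, and $\mu$ is the matrix measure
induced by a norm. We write $|\cdot|_p$ for the $\ell_p$ norm, $\|\cdot\|_p$
for the $L_p$ norm, $\abs(\cdot)$ for the entrywise modulus, $\otimes$ for the
Kronecker product, and $\one$ for a vector of ones. Inequalities between
vectors are entrywise. We often use $\theta=1/p\in[0,1]$ in place of~$p$.

\section{Problem formulation}
A \emph{catalog} consists of $m$ types of subsystems,
\begin{equation}\label{eq:module}
 \dot x=f^\tau(x)-v_\tau x+B^\tau u+r(t),\qquad y=h^\tau(x),
\end{equation}
with $\tau=1,\dots,m$. Here $x$ lies in a convex set
$\Omega^\tau\subseteq\R^{n_\tau}$, the number $v_\tau$ is the local gain, and
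$r$ is an external input. Unless stated otherwise, $f^\tau$ and $h^\tau$ are
$C^1$ with bounded Jacobians on~$\Omega^\tau$.

The scalar entries of $u$ and $y$ are called input and output \emph{ports}.
Their numbers may differ. Each port has a \emph{color} in $\{1,\dots,K\}$, and
only ports of the same color may be connected. Thus $K=1$ means that nothing
is known about the wiring, and more colors encode more knowledge.

Take a finite \emph{list} of subsystems, of types $\tau(1),\dots,\tau(N)$,
and stack their inputs and outputs. A \emph{coupling} is a real or complex
matrix $W$, mapping outputs to inputs, whose entries vanish between ports of
different colors, and such that all row and column sums of $\abs(W)$ are at
most one. A \emph{wiring} is a coupling with entries in $\{0,1\}$. In other
words, it links some of the outputs to some of the inputs, one to one. Setting
$u=Wy$ gives a network with Jacobian
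\begin{equation}\label{eq:jac}
 J(x,W)=\mathcal A(x)+\mathcal B W\mathcal C(x),
\end{equation}
where $\mathcal A,\mathcal B,\mathcal C$ are block-diagonal, with blocks
$Df^{\tau(i)}(x^i)-v_{\tau(i)}I$, $B^{\tau(i)}$ and $Dh^{\tau(i)}(x^i)$.

\begin{Definition}\label{def:univ}
The gain vector $v\in\R^m$ is \emph{universal at rate} $\eta\in\R$ if for
every $\eta'<\eta$ and every list there is a norm such that
\begin{equation}\label{eq:contr}
 \mu(J(x,W))\le-\eta'\quad\text{for all $x$ and all wirings $W$}.
\end{equation}
\end{Definition}

Condition~\eqref{eq:contr} is the contraction constraint of~\cite{OBM},
applied to a network whose wiring may switch arbitrarily. For linear
subsystems it is equivalent to a bound
$|x(t)|_2\le Me^{-\eta't}|x(0)|_2$ on the unforced solutions under all
switchings, where $M$ may depend on the list.

Given weights $w\in\R^m_{>0}$, for example the expected numbers of subsystems
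of each type, we consider the problem
\begin{equation}\label{eq:opt}
 \inf_{v\in\R^m}\ w^Tv\quad\text{s.t. $v$ is universal at rate $\eta$}.
\end{equation}
Its constraint involves infinitely many networks, and an unknown norm for
each of them.

Section~\ref{sec:pre} collects the tools that we need.
Section~\ref{sec:main} reduces the constraint to one test per type, and
Section~\ref{sec:app} treats FHN networks.

\section{Preliminaries}\label{sec:pre}
\subsection{Signals and differential gains}
By a \emph{signal} we mean a bounded measurable function on a finite measure
space. Examples are a finite vector, and a finite family of bounded functions
of time on bounded intervals. The direct sum $a\oplus a'$ is defined on the
disjoint union of the two spaces, so
$\|a\oplus a'\|_p=|(\|a\|_p,\|a'\|_p)|_p$. The map
$\theta\mapsto\|a\|_{1/\theta}$ is continuous on $[0,1]$.

If $u$ is carried by a set of ports, let $u^k$ be its part on the ports of
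color~$k$. For $d\in\R^K_{>0}$ put
\[
 \|u\|_{p,d}:=\big|(d_1\|u^1\|_p,\dots,d_K\|u^K\|_p)\big|_p.
\]
For a vector of port values we write $|u|_{p,d}$. Every wiring satisfies
$|Wy|_{p,d}\le|y|_{p,d}$.

The \emph{variational system} of type $\tau$ at \emph{shift} $\sigma\in\R$ is
\begin{equation}\label{eq:var}
 \dot\xi=(A(t)-v_\tau I+\sigma I)\xi+B^\tau u,\qquad y=C(t)\xi.
\end{equation}
Here $(A(t),C(t))$ is piecewise constant with values in
$\{(Df^\tau(x),Dh^\tau(x)):x\in\Omega^\tau\}$, the input $u$ is piecewise
continuous, and both are right-continuous. The type is \emph{stable at
shift}~$\sigma$ if the solutions with $u=0$ decay exponentially, uniformly in
$(A(\cdot),C(\cdot))$. A \emph{run} is a solution on an interval $[0,T]$ with
$\xi(0)=0$. Let $G_\tau(p,d,\sigma)\in[0,\infty]$ be the least $G$ such that
$\|y\|_{p,d}\le G\|u\|_{p,d}$ for all runs. Multiplication by $e^{-\delta t}$
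maps the runs at shift $\sigma$ bijectively onto those at shift
$\sigma-\delta$.

Draw an arc $k\to l$ between two colors if some run of some type has $u^j=0$
for all $j\ne k$, and $y^l\neq0$. The arcs do not depend on $v$ or~$\sigma$.
The catalog is \emph{irreducible} if this graph is strongly connected. This
always holds when $K=1$.

\subsection{Couplings and catalytic majorization}
Every non-negative coupling is a convex combination of
wirings~\cite[Ch.~2]{MO}. Signs and phases can be removed by taking copies.

\begin{Lemma}\label{lem:lift}
Let $S$ be a coupling whose non-zero entries have arguments that are
multiples of $2\pi/R$. There are a non-negative coupling $\tilde S$ for $R$
copies of the list, and a vector $e\ne0$, such that
$\tilde S(e\otimes y)=e\otimes Sy$ for all~$y$. If $\abs(S)$ is a wiring,
then so is~$\tilde S$. For $R=2$ one may take $e=(1,-1)^T$.
\end{Lemma}
\begin{proof}
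Write $S=\sum_{j=0}^{R-1}\omega^jS_j$, where $\omega=e^{2\pi\mathrm i/R}$,
$S_j\ge0$ and $\sum_jS_j=\abs(S)$. Let $Z$ be the cyclic shift of order~$R$,
let $Ze=\omega e$, and set $\tilde S:=\sum_jZ^j\otimes S_j$.
\end{proof}

For non-negative vectors, write $a\prec b$ if $a=Sb$ for a non-negative
matrix $S$ with row and column sums at most one. After padding with zeros,
this is weak majorization~\cite[Ch.~2]{MO}. The relation is preserved by
direct sums and Kronecker products. The next lemma is essentially contained
in~\cite{AN}.

\begin{Lemma}\label{lem:cat}
Let $a^k,b^k$, $k=1,\dots,K$, be non-negative vectors with $|a^k|_p<|b^k|_p$
for all $k$ and all $p\in[1,\infty]$. Then there is a non-zero vector $z\ge0$
such that $a^k\otimes z\prec b^k\otimes z$ for all~$k$.
\end{Lemma}
\begin{proof}
Fix $k$ and omit it. By~\cite[Lemma~2]{AN}, the strict inequalities imply
that $a^{\otimes n}\prec b^{\otimes n}$ for some~$n$. Following~\cite{Duan},
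let $z^k:=\bigoplus_{j=0}^{n-1}a^{\otimes j}\otimes b^{\otimes(n-1-j)}$. Up to
the order of entries, $a\otimes z^k=a^{\otimes n}\oplus q$ and
$b\otimes z^k=b^{\otimes n}\oplus q$ with the same vector~$q$. Hence
$a\otimes z^k\prec b\otimes z^k$. Take $z:=z^1\otimes\dots\otimes z^K$.
\end{proof}

\begin{Remark}\label{rem:route}
Suppose that $a^k\prec b^k$ for all $k$, and that two vectors of port values
satisfy $\abs(u^k)\le a^k$ and $\abs(y^k)\ge b^k$. Then $u=Sy$ for a
coupling~$S$, which is real if $u,y$ are real. Indeed, $u^k=D_1a^k$ and
$b^k=D_2y^k$ for diagonal matrices with entries of modulus at most one.
\end{Remark}

\subsection{A nonlinear Perron--Frobenius theorem}
\begin{Theorem}[\cite{GG}]\label{thm:pf}
Let $F:\R^K_{>0}\to\R^K_{>0}$ be order-preserving and homogeneous of degree
one. Draw an arc $k\to l$ if $F_l(\one+te_k)\to\infty$ as $t\to\infty$, where
$e_k$ is the $k$th unit vector. If this graph is strongly connected, then
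$F(q)=\lambda q$ for some $q\in\R^K_{>0}$ and $\lambda>0$.
\end{Theorem}

\section{Main results}\label{sec:main}
We first prove two auxiliary results. The first says that if the small-gain
test fails for every exponent, then one input is amplified in all exponents
and all colors simultaneously.

\begin{Proposition}\label{prop:alt}
Let $\mathcal R$ be a non-empty set of pairs $(u,y)$ of colored signals,
closed under direct sums and multiplication by positive scalars. Draw an arc
$k\to l$ if some pair has $u^j=0$ for all $j\neq k$, and $y^l\ne0$. If this
graph is strongly connected, then one of the following holds.
\begin{enumerate}
\item[(a)] There are $p\in[1,\infty]$ and $d\in\R^K_{>0}$ such that
$\|y\|_{p,d}\le\|u\|_{p,d}$ for all pairs in $\mathcal R$.
\item[(b)] Some pair in $\mathcal R$ satisfies $\|y^k\|_p>\|u^k\|_p$ for all
$k$ and all $p\in[1,\infty]$.
\end{enumerate}
\end{Proposition}
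\begin{proof}
Assume that (a) fails. Call a pair \emph{expanding at} $\theta$ if
$\|y^k\|_{1/\theta}>\|u^k\|_{1/\theta}$ for all~$k$. The set of such $\theta$
is relatively open in $[0,1]$.

\emph{Step 1: some pair is expanding at any given $\theta=1/p>0$.}
The vectors $(\|y^k\|_p^p-\|u^k\|_p^p)_{k=1}^K$ form a convex cone, because
direct sums add them. Suppose that this cone misses $\R^K_{>0}$. By
separation, there is a non-zero $\lambda\in\R^K_{\ge0}$ with
\[
 \sum_k\lambda_k\|y^k\|_p^p\le\sum_k\lambda_k\|u^k\|_p^p
 \quad\text{on }\mathcal R.
\]
If $\lambda_k=0$ and $k\to l$, this forces $\lambda_l=0$. By strong
connectivity all the $\lambda_k$ are positive. Then (a) holds with
$d_k=\lambda_k^{1/p}$, a contradiction.

\emph{Step 2: some pair is expanding at $\theta=0$.}
For $q\in\R^K_{>0}$, let $E_l(q)\in[0,\infty]$ be the supremum of
$\|y^l\|_\infty$ over the pairs with $\|u^k\|_\infty\le q_k$ for all~$k$. Put
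$F_l(q):=\min\{E_l(q),2|q|_\infty\}$. The map $F$ is order-preserving and
homogeneous, and there is an $\varepsilon>0$ with $F_l(q)\ge\varepsilon q_k$
for every arc $k\to l$. So $F(q)=\lambda q$ for some $q\in\R^K_{>0}$, by
Thm.~\ref{thm:pf} if $K\ge2$ and trivially if $K=1$. If $\lambda\le1$ then
$E(q)\le q$, which is (a) with $p=\infty$ and $d_k=1/q_k$. Hence $\lambda>1$.
For each $l$ choose a pair with $\|u^k\|_\infty\le q_k$ for all $k$ and
$\|y^l\|_\infty>q_l$. The direct sum of these pairs is expanding at~$0$.

\emph{Step 3: merging.}
Let $0<a<b<c\le1$, let $\pi$ be expanding on $[0,b]$, and let $\pi'$ be
expanding on $[a,c]$. Fix $s\in(a,b)$, and let $\pi'_n$ be the direct sum of
$n$ copies of $n^{-s}\pi'$. The norms of $\pi'_n$ at $\theta$ are those of
$\pi'$ multiplied by $n^{\theta-s}$. We claim that $\pi\oplus\pi'_n$ is
expanding on $[0,c]$ for large~$n$.

On $[a,b]$ both summands are expanding, and hence so is their sum. Elsewhere
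we use that the norm of a direct sum lies between the maximum and the sum of
the two norms. On $[0,a]$ the gaps $\|y^k\|-\|u^k\|$ of $\pi$ have a positive
lower bound, while the norms of $\pi'_n$ tend to zero uniformly. On $[b,c]$
the gaps of $\pi'_n$ tend to infinity uniformly, while the norms of $\pi$ are
bounded. This proves the claim.

Let $b^*$ be the supremum of those $b$ for which some pair is expanding on
$[0,b]$. Step~2 gives $b^*>0$. By Step~1, some pair is expanding on an
interval $[a,c]$ with $0<a<b^*$, where $c>b^*$ or $c=b^*=1$. Merging gives a
pair that is expanding on $[0,c]$. Thus $c=1$, and (b) holds.
\end{proof}

The second result turns a gain bound into a hierarchical norm. It uses the
available storage of~\cite{Willems}, followed by a convexification.

\begin{Proposition}\label{prop:norm}
Suppose that $G_\tau(p,d,\eta)\le1$ for all $\tau$, and that all types are
stable at a shift $\eta'<\eta$. Then there are $p'\in[1,\infty)$ and norms
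$|\cdot|_\tau$ on $\R^{n_\tau}$ such that every list
satisfies~\eqref{eq:contr} in the norm
\begin{equation}\label{eq:hier}
 |x|:=\Big(\sum_{i=1}^N|x^i|_{\tau(i)}^{p'}\Big)^{1/p'}.
\end{equation}
If $p$ is finite, one may take $p'=p$.
\end{Proposition}
\begin{proof}
Put $\delta:=\eta-\eta'$. We first find a finite $p'$ with
$G_\tau(p',d,\eta')<1$ for all~$\tau$.

Let $p<\infty$. For a run at shift $\eta$, set
$\Sigma(t):=\int_0^t(|u|_{p,d}^p-|y|_{p,d}^p)$. Continue the run from time $t$
for one time unit, with $u=0$ and with $(A,C)$ frozen, and let $\tilde y$ be
the resulting output. The gain bound gives
$\Sigma(t)\ge\int_0^1|\tilde y|_{p,d}^p$. By the Cayley--Hamilton theorem,
each entry of $\tilde y$ solves a monic linear ODE of order $n_\tau$ with
coefficients in a fixed compact set. Compactness of the set of coefficients
and unit initial data yields a $\kappa>0$, independent of the run, with
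$\int_0^1|\tilde y|_{p,d}^p\ge\kappa|\tilde y(0)|_{p,d}^p$. Hence
$\Sigma(t)\ge\kappa|y(t)|_{p,d}^p$, and integration by parts gives
\[
 \int_0^Te^{-p\delta t}\dot\Sigma\,dt
 \ge p\delta\kappa\int_0^Te^{-p\delta t}|y|_{p,d}^p\,dt.
\]
This says that $G_\tau(p,d,\eta')^p\le(1+p\delta\kappa)^{-1}$.

Let $p=\infty$, and let $\Psi(t,s)$ be the impulse response of~\eqref{eq:var}
at shift $\eta$, with the ports scaled by~$d$. The gain bound means that
$\int_0^t\sum_j|\Psi_{ij}(t,s)|\,ds\le1$ for all $i,t$. For $t-s\le1$ the
integrand has a uniform bound $M\ge1$, so the range $t-s\le1/(2M)$ contributes
at most~$1/2$. At shift $\eta'$ the impulse response is
$e^{-\delta(t-s)}\Psi(t,s)$. Its row integrals are therefore at most
$g:=(1+e^{-\delta/(2M)})/2<1$. Its column integrals have a uniform bound $M'$,
by stability. Schur's test gives
$G_\tau(p',d,\eta')\le g^{1-1/p'}(M')^{1/p'}$, which is below one for
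large~$p'$.

From now on write $p$ for $p'$, and work at shift~$\eta'$. By stability and
the strict gain bound, there are $\varepsilon>0$ and $g_1<1$ such that all
runs satisfy $\|y\|_{p,d}^p+\varepsilon\|\xi\|_p^p\le g_1^p\|u\|_{p,d}^p$.
Define
\[
 U_\tau(\xi_0):=\sup\big(\|y\|_{p,d}^p+\varepsilon\|\xi\|_p^p
 -\|u\|_{p,d}^p\big),
\]
over all solutions of~\eqref{eq:var} on finite intervals with
$\xi(0)=\xi_0$. Each is the sum of a run and an unforced solution, so for some
constants $M_1,M_2$,
\[
 U_\tau(\xi_0)\le\sup_{a\ge0}\big((g_1a+M_1|\xi_0|_p)^p-a^p\big)
 \le M_2|\xi_0|_p^p.
\]
Taking $u=0$ gives $U_\tau(\xi_0)\ge\varepsilon_1|\xi_0|_p^p$ with
$\varepsilon_1>0$. The function $U_\tau$ is even and homogeneous of
degree~$p$. Concatenating solutions gives
\begin{equation}\label{eq:diss}
 U_\tau(\xi(t))\le U_\tau(\xi(0))+\int_0^t(|u|_{p,d}^p-|y|_{p,d}^p).
\end{equation}

Fix a list, a state $x$, a wiring $W$, and $t\ge0$. Let
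$E:=e^{t(J(x,W)+\eta'I)}$ and $U(\xi):=\sum_iU_{\tau(i)}(\xi^i)$.
Summing~\eqref{eq:diss} and using $|Wy|_{p,d}\le|y|_{p,d}$ gives
$U\circ E\le U$. Let $U^{**}$ be the convex envelope of~$U$. Then
$U^{**}\circ E$ is a convex minorant of $U$, so $U^{**}\circ E\le U^{**}$.
Convex conjugation acts termwise on separable sums, so
$U^{**}(\xi)=\sum_iU^{**}_{\tau(i)}(\xi^i)$. Each $U_\tau^{**}$ is convex,
even, positive definite and homogeneous of degree $p$, and hence
$|\cdot|_\tau:=(U_\tau^{**})^{1/p}$ is a norm. Thus $E$ is non-expansive in
the norm~\eqref{eq:hier} for all $t\ge0$, which is~\eqref{eq:contr}.
\end{proof}

We can now characterize the universal gains.

\begin{Theorem}\label{thm:main}
Consider an irreducible catalog~\eqref{eq:module} with bounded Jacobians. Fix
$v\in\R^m$ and $\eta\in\R$. The following are equivalent.
\begin{enumerate}
\item $v$ is universal at rate $\eta$.
\item Every type is stable at every shift below $\eta$, and there are
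$p\in[1,\infty]$ and $d\in\R^K_{>0}$ such that
\begin{equation}\label{eq:test}
 G_\tau(p,d,\eta)\le1,\qquad\tau=1,\dots,m.
\end{equation}
\item For every $\eta'<\eta$ there are a finite exponent, and one norm for
each type, such that all lists satisfy~\eqref{eq:contr} in the
norm~\eqref{eq:hier}.
\end{enumerate}
\end{Theorem}
\begin{proof}
Prop.~\ref{prop:norm} shows that 2) implies 3), and clearly 3) implies 1).
Assume 1). A list with one subsystem and $W=0$ gives the stability claim.
Apply Prop.~\ref{prop:alt} to the input-output pairs of all finite families of
runs at shift~$\eta$, of any types. Alternative~(a) is~\eqref{eq:test}. So
suppose that some family satisfies~(b). We build from it a network that
reproduces its own state.

\emph{Step 1: discretization.}
Extend the runs by zero input to a common length~$T$. This preserves~(b). By
compactness of $[0,1]$, so does multiplication by $e^{-\delta t}$ for a small
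$\delta>0$. We now have a family of runs at shift $\eta_1:=\eta-\delta$ that
satisfies~(b).

Split $[0,T)$ into $n$ half-open intervals of length $\Delta=T/n$, where $n$
is a power of two. Let the vector $a^k$ list the supremum of $|u_j|$ on each
interval, for each input port $j$ of color $k$ in the family. Let $b^k$ list
the infima of $|y_j|$ in the same way. As $n$ grows, $\Delta^{1/p}|a^k|_p$
decreases to $\|u^k\|_p$ and $\Delta^{1/p}|b^k|_p$ increases to $\|y^k\|_p$.
This holds for every $p\in[1,\infty]$, as the signals are piecewise continuous
and right-continuous. The sets
$\{\theta:|a^k|_{1/\theta}<|b^k|_{1/\theta}\text{ for all }k\}$ thus form an
increasing open cover of $[0,1]$, and one of them is all of $[0,1]$. Fix this
$n$, and take $z$ from Lemma~\ref{lem:cat}. Replace each run by its multiples
by the entries of~$z$. For the new family, $a^k\prec b^k$ for all~$k$.

\emph{Step 2: the network.}
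Form a list with $n$ subsystems for each run $\xi_\nu$ of the family, all of
the type of that run. For $t\in[0,\Delta]$ let $X(t)$ have the blocks
\[
 X^{\nu,j}(t):=\xi_\nu(j\Delta+t),\qquad j=0,\dots,n-1.
\]
Let $\mathcal F$ be the set of matrices $J(x,S)$ of this list, over all $x$
and all real couplings~$S$. At each $t\in[0,\Delta)$, the stacked inputs are
bounded in modulus from above by the $a^k$, and the stacked outputs from below
by the~$b^k$. By Remark~\ref{rem:route},
\begin{equation}\label{eq:X}
 \dot X(t)=(J_t+\eta_1I)X(t)\quad\text{for some }J_t\in\mathcal F,
\end{equation}
where $\dot X$ is the right derivative.

\emph{Step 3: a symmetric norm.}
Fix $\eta_2\in(\eta_1,\eta)$. By 1), two copies of the list
satisfy~\eqref{eq:contr} with rate $\eta_2$ in some norm. Since $\mu$ is
convex, the bound extends to all non-negative couplings. Restrict this norm to
the vectors $(X,-X)$, and evaluate the Jacobians of both copies at the same
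state. Lemma~\ref{lem:lift} with $R=2$ shows that $\mu(J)\le-\eta_2$ for all
$J\in\mathcal F$ in the restricted norm.

Let $\Gamma$ be the finite group generated by permutations of blocks of equal
type and by sign changes of single blocks. The set $\mathcal F$ is invariant
under conjugation by~$\Gamma$. Therefore the bound on $\mu$ also holds in the
$\Gamma$-invariant norm $|X|_*:=\max_{g\in\Gamma}|gX|$. Setting a block to
zero does not increase this norm, as it amounts to averaging over the sign of
that block.

\emph{Step 4: the contradiction.}
For each run, the blocks of $X(0)$ and $X(\Delta)$ are, respectively,
\begin{gather*}
 0,\ \xi_\nu(\Delta),\ \dots,\ \xi_\nu(T-\Delta),\\
 \xi_\nu(\Delta),\ \dots,\ \xi_\nu(T-\Delta),\ \xi_\nu(T).
\end{gather*}
So $X(0)$ is obtained from $X(\Delta)$ by setting blocks to zero and
permuting. Together with~\eqref{eq:X}, this gives
\[
 |X(0)|_*\le|X(\Delta)|_*\le e^{-(\eta_2-\eta_1)\Delta}|X(0)|_*.
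\]
Hence $X(0)=0$, and $X\equiv0$ by~\eqref{eq:X}. Then all the outputs vanish,
which contradicts~(b).
\end{proof}

Definition~\ref{def:univ} allows the overshoot to grow with the size of the
network in any way. Statement~3) shows that in a suitable $\ell_p$ norm it
does not grow at all.

Thm.~\ref{thm:main} also decouples the design. Let $v_\tau(p,d)$ be the
infimum of the gains for which type $\tau$ meets the requirements in~2). Then
the value of~\eqref{eq:opt} is exactly
\[
 \inf_{p,d}\ \sum_{\tau=1}^m w_\tau v_\tau(p,d).
\]
The types only have to agree on one exponent and on one scale for each color.

If the wiring is unknown but never changes, less is needed. For linear types,
$f^\tau(x)=A^\tau x$ and $h^\tau(x)=C^\tau x$, put
\[
 H_\tau(s):=C^\tau(sI-A^\tau+v_\tau I)^{-1}B^\tau,
\]
and let $\|H_\tau(s)\|_{p,d}$ be the matrix norm induced by $|\cdot|_{p,d}$ on
complex vectors. The next result is proved in the appendix.

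\begin{Theorem}\label{thm:fixed}
Consider an irreducible catalog of linear types. Fix $v\in\R^m$ and
$\eta\in\R$. The following are equivalent.
\begin{enumerate}
\item $\alpha(J)\le-\eta$ for every list and every wiring.
\item $\alpha(A^\tau)-v_\tau\le-\eta$ for all $\tau$, and for all but finitely
many $s$ with $\Real s>-\eta$ there are $p\in[1,\infty]$ and $d\in\R^K_{>0}$,
depending on~$s$, such that $\|H_\tau(s)\|_{p,d}\le1$ for all~$\tau$.
\end{enumerate}
\end{Theorem}

\begin{Remark}
Suppose that each $A^\tau$ is Metzler and $B^\tau,C^\tau\ge0$. Then rewiring
costs nothing. Indeed, the impulse responses are non-negative, so under~2)
Young's inequality gives $G_\tau(p,d,\eta')\le\|H_\tau(-\eta')\|_{p,d}$ for
$\eta'<\eta$. By Thm.~\ref{thm:main}, $v$ is universal at rates arbitrarily
close to $\eta$, and hence at rate~$\eta$.
\end{Remark}

\begin{Example}
Let $M$ be any real square matrix. Take one color and the single type
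$\dot x=-vx+Mu$, $y=x$. Then $H(s)=M/(s+v)$, so statement~2) of
Thm.~\ref{thm:fixed} reads $v\ge\eta+\min_p\|M\|_p$, where $\|M\|_p$ is the
induced $\ell_p$ norm. Since $\alpha\le\rho\le\|\cdot\|_p$, we obtain the
identity
\[
 \sup_{N,W}\ \rho\big((I_N\otimes M)W\big)=\min_{1\le p\le\infty}\|M\|_p,
\]
where $W$ ranges over the partial permutation matrices.
\end{Example}

We now return to matrix balancing. Suppose that all types are scalar, with
$B^\tau=(b^\tau)^T$ and $h^\tau(x)=c^\tau x$, where $b^\tau,c^\tau$ are
non-empty vectors with non-zero entries. Let $a_\tau:=\sup_x(f^\tau)'(x)$, and
let $k(j)$ be the color of port~$j$. For $\theta\in[0,1]$ and $g\in\R^K$
define
\[
 R_\tau(\theta,g):=\big|(b^\tau_je^{-g_{k(j)}})_j\big|_{\frac1{1-\theta}}\,
 \big|(c^\tau_je^{g_{k(j)}})_j\big|_{\frac1\theta}.
\]
Radii of this H\"older form appear in Ostrowski's sufficient conditions for
non-singularity~\cite[Ch.~1]{Varga}. For $0<\theta<1$, let $\pi_\tau^-$ and
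$\pi_\tau^+$ be the probability vectors on the input and output ports that are
proportional to $|b^\tau_je^{-g_{k(j)}}|^{1/(1-\theta)}$ and
$|c^\tau_je^{g_{k(j)}}|^{1/\theta}$. Write $\pi_\tau^\pm[k]$ for the mass of
color~$k$, and $\mathsf H$ for the Shannon entropy.

\begin{Corollary}\label{cor:bal}
For an irreducible catalog of such types, the function
$\Phi:=\sum_\tau w_\tau R_\tau$ is convex and attains its minimum. For any
minimizer $(\theta,g)$, the gains
\[
 v_\tau^*=a_\tau+\eta+R_\tau(\theta,g)
\]
solve~\eqref{eq:opt}. A point with $0<\theta<1$ is a minimizer if and only if
the matrix $Q_{lk}:=\sum_\tau w_\tau R_\tau\pi^+_\tau[l]\pi^-_\tau[k]$ is
balanced, that is, $Q\one=Q^T\one$, and
\begin{equation}\label{eq:ent}
 \sum_\tau w_\tau R_\tau\mathsf H(\pi^+_\tau)
 =\sum_\tau w_\tau R_\tau\mathsf H(\pi^-_\tau).
\end{equation}
\end{Corollary}
\begin{proof}
Let $d_k=e^{g_k}$. If $v_\tau>a_\tau+\eta$, the inequalities of H\"older and
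Young give $G_\tau(1/\theta,d,\eta)\le R_\tau/(v_\tau-a_\tau-\eta)$. Long
constant inputs, with $A(t)$ close to $a_\tau$, show that equality holds, and
that $G_\tau=\infty$ if $v_\tau\le a_\tau+\eta$. By Thm.~\ref{thm:main}, $v$
is universal if and only if there is a $(\theta,g)$ with
$v_\tau\ge a_\tau+\eta+R_\tau(\theta,g)$ for all~$\tau$.

The function $\theta\log\sum_je^{z_j/\theta}$ is the perspective of a convex
function, so it is jointly convex in $(\theta,z)$. Hence $\log R_\tau$ and
$\Phi$ are convex. Adding a constant to $g$ does not change $\Phi$, and there
is an $\varepsilon>0$ with $\Phi\ge\varepsilon e^{g_l-g_k}$ for every arc
$k\to l$. By irreducibility the minimum is attained. Finally,
\begin{align*}
 \partial_{g_k}\log R_\tau&=\pi^+_\tau[k]-\pi^-_\tau[k],\\
 \partial_\theta\log R_\tau&=\mathsf H(\pi^+_\tau)-\mathsf H(\pi^-_\tau),
\end{align*}
so the two conditions say that the gradient of $\Phi$ vanishes.
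\end{proof}

Thus the choice of the norm adds a single equation,~\eqref{eq:ent}, to the
balancing equations. The design of~\cite{OBM} corresponds to complete
knowledge of the wiring. Given an irreducible Metzler matrix $\hat J$, make
each node a type, with $a_i=\hat J_{ii}$. Give each link $j\to i$ its own
color, with input coefficient $\hat J_{ij}$ and output coefficient one.
Setting $\theta=0$, and $e^{-g}=\delta_j$ on the links that leave node~$j$,
gives $R_i=\sum_{j\neq i}\hat J_{ij}\delta_j/\delta_i$. For the balancing
vector $\delta$ this is the gain of~\cite{OBM}. No universal gain is cheaper,
because $\hat J$ is itself one of the networks.

\begin{Example}\label{ex:split}
Take one color and two scalar types, with $f^\tau=0$ and unit coefficients.
The first has one input and $n\ge2$ outputs, and the second has $n$ inputs and
one output. Then $R_1=n^\theta$ and $R_2=n^{1-\theta}$. For each
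$\theta\in[0,1]$ the gain $v=\eta\one+(n^\theta,n^{1-\theta})^T$ is universal,
and it satisfies~\eqref{eq:test} only for $p=1/\theta$. So no exponent can be
omitted from~\eqref{eq:test}. Two such catalogs, with different colors and
different $\theta$, show that irreducibility cannot be omitted either.

For $w=(\sqrt n,1)^T$ the optimal exponent is $p=4$, with $\Phi=2n^{3/4}$.
Each of the usual choices $p=1,2,\infty$ gives $\Phi>n$.
\end{Example}

\section{An application}\label{sec:app}
Consider the FHN neurons studied in~\cite{Russo,OBM}. A neuron of type $\tau$
has $n_\tau^-\ge1$ inputs and $n_\tau^+\ge1$ outputs, all of one color. Each
output equals its voltage $V$, and
\begin{align*}
 \dot V&=c\big(V+Y-\tfrac13V^3+r(t)\big)
   +\gamma\sum_{j=1}^{n_\tau^-}(u_j-V)-\ell_\tau V,\\
 \dot Y&=-(V-a+bY)/c,
\end{align*}
with $b,c,\gamma>0$. The gain $\ell_\tau$ acts on the voltage only, so we
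include it in $f^\tau$ and take $v=0$. We fix $\eta:=b/c$, the largest rate
considered in~\cite{OBM}. For $\theta\in[0,1]$ let
\begin{equation}\label{eq:ell}
 \ell^\theta_\tau:=c+\eta
 +\gamma\big((n_\tau^-)^{1-\theta}(n_\tau^+)^\theta-n_\tau^-\big).
\end{equation}

\begin{Proposition}\label{prop:fhn}
Let $\eta=b/c$.
\begin{enumerate}
\item Every network with a fixed wiring is contracting at every rate below
$\eta$, in some norm, if and only if $\ell\ge\ell^\theta$ for some
$\theta\in[0,1]$.
\item $\ell^{1/2}$ is universal at rate $\eta$.
\item If some type has $n_\tau^+>n_\tau^-$ and another has
$n_\tau^+<n_\tau^-$, then no $\ell^\theta$ with $\theta\neq1/2$ is universal
at rate~$\eta$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Put $\beta_\tau:=\ell_\tau+\gamma n_\tau^--c-\eta$. In the coordinates
$(V,cY)$, the variational system at shift $\eta$ is
\begin{equation}\label{eq:fhnvar}
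 \dot\xi_1=-(\beta_\tau+cV^2)\xi_1+\xi_2+\gamma\one^Tu,\qquad
 \dot\xi_2=-\xi_1,
\end{equation}
with $y=\xi_1\one$. The Jacobian is unbounded, so we apply
Thms.~\ref{thm:main} and~\ref{thm:fixed} only to linear systems.

1) For necessity, apply Thm.~\ref{thm:fixed} to the linearization at $V=0$. It
gives $\beta_\tau\ge0$. It also gives, for all but finitely many $z=s+\eta$
with $\Real z>0$, a $\theta$ such that
\[
 \gamma(n_\tau^-)^{1-\theta}(n_\tau^+)^\theta\le|z+\beta_\tau+1/z|
 \quad\text{for all }\tau.
\]
Let $z\to\mathrm i$ and take a limit point of $\theta$ to get
$\ell\ge\ell^\theta$.

Conversely, let $\ell\ge\ell^\theta$ and fix a wiring. Let $M$ be the Metzler
matrix obtained by wiring the scalar systems
$\dot\xi_1=-\beta_\tau\xi_1+\gamma\one^Tu$ in the same way.
Thm.~\ref{thm:fixed}, with $p=1/\theta$, gives $\alpha(M)\le0$. So for every
$\varepsilon>0$ there is a positive diagonal $P$ with
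$PM+M^TP\preceq2\varepsilon P$~\cite{Rantzer}. By~\eqref{eq:fhnvar}, the
network contracts at rate $\eta-\varepsilon$ in the norm
$(\sum_iP_{ii}|\xi^i|_2^2)^{1/2}$.

2) Let $q_\tau:=(n_\tau^+/n_\tau^-)^{1/2}$, so that
$q_\tau\beta_\tau=\gamma n_\tau^+$. Using
$2q_\tau\xi_1u_j\le q_\tau^2\xi_1^2+u_j^2$ in~\eqref{eq:fhnvar} gives
\[
 \tfrac{d}{dt}\,q_\tau|\xi|_2^2\le\gamma(|u|_2^2-|y|_2^2).
\]
Summing over the neurons proves~\eqref{eq:contr}, even with $\eta'=\eta$.

3) Suppose that $\ell^\theta$ is universal. Then it is also universal for the
linearization at $V=0$, and Thm.~\ref{thm:main} provides an exponent~$p$. Feed
the same trigonometric polynomial $\phi$ to all the inputs of a neuron for a
long time. In steady state,~\eqref{eq:test} becomes
\[
 (n_\tau^+/n_\tau^-)^{1/p-\theta}\,\|T_\tau\phi\|_p\le\|\phi\|_p,
\]
where the norms are taken over $[0,2\pi]$ and $T_\tau$ has the transfer
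function $\beta_\tau s/(s^2+\beta_\tau s+1)$. As $T_\tau$ fixes $\cos t$, the
two types in the hypothesis force $1/p=\theta$. Thus $T_\tau$ does not
increase the $L_p$ norm. Since $|T_\tau(3\mathrm i)|<1$, iterating $T_\tau$
gives
\[
 \|\cos t\|_p\le\|\cos t+\varepsilon\cos3t\|_p
 \quad\text{for all }\varepsilon\in\R.
\]
For $p=\infty$ this fails at $\varepsilon=-1/9$, where the right-hand side
is~$8/9$. For $p<\infty$, the derivative of the $p$th power of the right-hand
side at $\varepsilon=0$ is
\[
 p\int_0^{2\pi}|\cos t|^p(4\cos^2t-3)\,dt
 =\frac{p(p-2)}{p+2}\,\|\cos t\|_p^p.
\]
It must vanish, so $p=2$.
\end{proof}

The gain obtained in~\cite{OBM} is~\eqref{eq:ell} with the arithmetic mean
$(n_\tau^-+n_\tau^+)/2$ in place of the weighted geometric mean. The gain
$\ell^{1/2}$ is smaller by
$\frac\gamma2\big((n_\tau^+)^{1/2}-(n_\tau^-)^{1/2}\big)^2$ at every neuron,
and it tolerates arbitrary rewiring. Statement~3) shows that for these
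oscillatory subsystems the conditions in Thms.~\ref{thm:main}
and~\ref{thm:fixed} really differ.

\section{Conclusion}
For a finite irreducible catalog with bounded Jacobians, the gains that give
contraction under arbitrary rewiring are exactly those that pass a local
stability and $L_p$ gain test for a common~$p$. In this setting hierarchical
norms lose nothing, up to an arbitrarily small margin in the rate, and the
choice of the outer norm reduces to the choice of one number.

For scalar subsystems with linear outputs the resulting design is convex. In
general the test is exact but may be costly, since even matrix $p$-norms are
NP-hard to approximate for rational $p\ne1,2$~\cite{HO}. Two cases are not
covered by our results: general nonlinear subsystems with fixed wirings, and
wirings that are required to be reciprocal.

\subsection*{Appendix: Proof of Thm.~\ref{thm:fixed}}
For a list, let $H(s)$ be block-diagonal with blocks $H_{\tau(i)}(s)$. Either
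statement implies $\alpha(\mathcal A)\le-\eta$; for~1), take $W=0$. Hence, for
$\Real s>-\eta$ and any coupling $S$,
\begin{equation}\label{eq:det}
 s\in\operatorname{spec}(\mathcal A+\mathcal BS\mathcal C)
 \iff 1\in\operatorname{spec}(SH(s)).
\end{equation}

Assume 2), and let $W$ be a wiring. Then $\rho(WH(s))\le1$ outside the finite
exceptional set, and by continuity on the whole half-plane $\Real s>-\eta$.
The spectral radius of an analytic matrix function is
subharmonic~\cite{Ves}, and this one tends to zero at infinity. By the maximum
principle it is less than one throughout the half-plane. Now~\eqref{eq:det}
gives~1).

Assume 1). Fix $s$ with $\Real s>-\eta$ at which no entry of any $H_\tau$
vanishes, other than those that vanish identically. This excludes finitely
many points. Apply Prop.~\ref{prop:alt} to the pairs $(u,H(s)u)$, over all
lists and all complex vectors~$u$. Their graph is the graph of the catalog.
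Alternative~(a) is the claim, so suppose that (b) holds. We write $H$ for
$H(s)$, and enlarge the list several times.

By compactness, (b) remains true when $u$ is replaced by $\lambda u$ and $y$
is kept, for some $\lambda>1$. Lemma~\ref{lem:cat} and Remark~\ref{rem:route}
then give a list, a vector $u\neq0$ and a complex coupling $S$ with
$\lambda u=SHu$. Thus $\rho(SH)>1$. This persists when the arguments of the
entries of $S$ are moved to nearby rational multiples of $2\pi$. By
Lemma~\ref{lem:lift}, a larger list has a non-negative coupling $S$ with
$\rho(SH)>1$.

Write $S$ as a convex combination of wirings. Then $\trace((SH)^L)$ is a
convex combination of the numbers $\trace(W_LH\cdots W_1H)$, where the $W_j$
are wirings. Since
\[
 \limsup_{L\to\infty}|\trace((SH)^L)|^{1/L}=\rho(SH)>1,
\]
one of these numbers, for some $L$, exceeds the order of the matrix in
modulus. For that choice $\rho(W_LH\cdots W_1H)>1$. Arrange $L$ copies of the
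list in a ring, with copy $j$ feeding the next one through~$W_j$. This is a
wiring $W$ with $\rho(WH(s))>1$.

As $t\to\infty$ we have $\rho(WH(s+t))\to0$. So for some $s'=s+t$ with $t>0$,
the matrix $WH(s')$ has an eigenvalue $1/\zeta$ with $|\zeta|=1$.
By~\eqref{eq:det},
\[
 \alpha(\mathcal A+\zeta\mathcal BW\mathcal C)>-\eta,
\]
and by continuity we may take $\zeta$ to be a root of unity. Applying
Lemma~\ref{lem:lift} to $\zeta W$ gives a wiring whose Jacobian has all the
eigenvalues of this matrix. This contradicts~1). \hfill$\square$

\end{document}
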